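# MINIMAX RATES OF CONVERGENCE FOR THE MARGINAL LAW OF A STATIONARY MIXING SEQUENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations, the Hellinger distance governs what can be tested and estimated. We find the quantity that replaces it for a stationary sequence about which only a bound on the β-mixing coefficients is known. For every such bound and every sample size, it determines, up to absolute constants, the separation needed to test between two convex dominated sets of marginal laws. It likewise determines the minimax error, in probability, for an affine functional on a convex dominated model. Under the bound $(1+k)^{-r}$, testing is governed by total variation if $r<1$ and by a Lorentz norm of the score if $r>1$. The effective sample size given by blocking is shown to be the best one valid for all problems. For density classes with polynomial entropy and matching brackets, the independent $L^1$ rate survives if and only if the mixing bound is summable. For Hölder densities we find the minimax $L^q$ rate in probability for every $r\neq1$ and all but one value of $q$.

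*Key words and phrases.* β-mixing, minimax rate, Hellinger distance, blocking, effective sample size, metric entropy.

## 1. Introduction.

In the iid case there is a general theory of best possible rates. Le Cam (1973) and Birgé (1983) showed that convex sets of laws can be distinguished when their Hellinger distance is large compared with $n^{-1/2}$, and they assembled the resulting tests into estimators. Donoho and Liu (1991) treated linear functionals, and Yang and Barron (1999) determined global rates from metric entropy.

For mixing sequences the literature consists mostly of upper bounds for particular statistics. Yu (1994) compared a β-mixing sample with a sequence of independent blocks. When $\beta_k=O(k^{-r})$ there are about $n^{r/(1+r)}$ blocks, and for $r\le1$ she obtained uniform convergence over V-C classes at every rate $n^{-s/(1+s)}$ with $s<r$. Her lemma has become the usual way of transferring statistical guarantees to dependent data. It does not say whether the resulting loss of sample size is real, or for which problems it is real.

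In this paper we address that question for inference about the marginal law. Fix a nonincreasing sequence $(b_k)$ and allow every stationary sequence with $\beta_k\le b_k$. Let $a_n$ be the least $k\geq1$ with $nb_k\le k$, which is essentially Yu's block length. For laws $P,Q$ with densities $p,q$, put
$$\Delta_n^2(P,Q)=2n\,\min_G\int\frac{(p-q)^2}{(p+q)\,G}.$$
Here $G(x)=\mathbf E(\tau\mid X=x)$, where $X$ has law $(P+Q)/2$ and $\tau\in\{1,\dots,a_n\}$ is any holding time with $\mathbf P(\tau>k)\le b_k$. Our main result is that the least worst-case sum of error probabilities for testing between two convex dominated sets of laws lies between
$$1-12\Delta\qquad\text{and}\qquad 32/\Delta,$$
where $\Delta$ is the infimum of $\Delta_n$ over pairs from the two sets. No regularity of $(b_k)$ is required. The upper bound is attained by thresholding an empirical mean. The lower bound applies to all tests and comes from a *repeated block* (RB) sequence, which holds the most informative values for the longest time.

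The answer changes its nature at the boundary of the range studied by Yu. Let $b_k=(1+k)^{-r}$. If $r<1$, then for every pair $P,Q$ the required sample size is of order $\delta^{-(1+r)/r}$, where $\delta$ is the total variation distance. If $r>1$, it is the inverse square of the Lorentz $L^{2r/(1+r),2}$ norm of $(p-q)/(p+q)$. We then derive minimax rates for affine functionals and for densities. For Hölder classes the $L^q$ rate has an elbow in $q$ that is absent under independence.

Sharp upper bounds related to ours are due to Rio (1993), Doukhan, Massart and Rio (1995) and Viennet (1997); $\Delta_n$ is dual to a truncation of their quantile norm. Deb and Mukherjee (2024) give empirical process bounds and estimation rates for nonsummable coefficients, and Dedecker, Kroll, Merlevède and Wendler (2026) treat geometric α-mixing. Conditions under which density estimators keep the iid rate appear in Yu (1993) and Viennet (1997). On the side of lower bounds, Doukhan, Massart and Rio (1994) used chains with state-dependent holding times to show that their CLT condition is sharp; see also Bradley (1997). These examples concern partial sums. Duchi, Agarwal, Johansson and Jordan (2012) and Nagaraj, Wu, Bresler, Jain and Netrapalli (2020) proved that a factor of the mixing time is unavoidable in certain optimization and regression problems. We know of no earlier two-sided result that holds for all pairs of marginals and all mixing rates.

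Our risks are measured in probability, as in Yu (1994). We assume nothing about joint densities, so results that bound those densities concern smaller classes of sequences. For nonconvex models we obtain matching bounds only under the entropy conditions stated below.

Section 2 contains definitions and the tools that we quote. Section 3 states the results. Section 4 gives the proofs, beginning with the RB construction. The evaluation of $\Delta_n$ is left to the Appendix.

## 2. Preliminaries.

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary, with values in a standard Borel space $S$ and marginal law $P$. Write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_{i=1}^nf(X_i)$. The total variation distance is $\sup_A|P(A)-Q(A)|$, and $|\nu|$ is the mass of a finite measure $\nu$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed parameters of the statement concerned.

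The coefficient $\beta_k$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. The coefficient $\alpha_k$ is the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over events $A,B$ determined by these two families. Thus $\alpha_k\le\beta_k$.

**2.1 Definition.** A *mixing bound* is a nonincreasing sequence $b=(b_k)_{k\ge0}$ of nonnegative numbers with $b_0=1$. We denote by $\mathcal M(P)$ the set of laws of stationary sequences with marginal $P$ and $\beta_k\le b_k$ for all $k\ge1$. For a model $\mathcal P$, let $\mathcal M(\mathcal P)=\bigcup_{P\in\mathcal P}\mathcal M(P)$. The *block length* is
$$a=a_n=\min\{k\ge1:nb_k\le k\}.$$

By definition,
$$a\le n,\qquad b_a\le a/n,\qquad\text{and}\qquad a/n<2b_{a-1}\ \text{ if }a\ge2. \tag{2.1}$$

Let $f_P^*$ be the nonincreasing rearrangement of $|f|$ on $(0,1)$ under $P$. By the Neyman–Pearson lemma,
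$$\int_0^u(f_P^*)^2=\max\{P(f^2g):0\le g\le1,\ Pg\le u\}=\inf_{c\ge0}\{cu+P(f^2-c)_+\}, \tag{2.2}$$
and the maximizers $g$ can be chosen nondecreasing in $u$.

**2.2 Definition.** For bounded measurable $f$, let
$$V_n(f,P)=\sum_{k=0}^{a_n-1}\int_0^{b_k}f_P^*(u)^2\,du.$$
Given $P$ and $Q$, let $M=(P+Q)/2$, and define the *score* $\psi$ by $dP=(1+\psi)dM$ and $dQ=(1-\psi)dM$. Put
$$\Delta_n(P,Q)=\sup\{|Pf-Qf|:V_n(f,M)\le n\}.$$

By (2.2), $V_n$ is convex in $f$ and concave in $P$. Moving $P$ and $Q$ toward their midpoint leaves $M$ unchanged, so
$$\Delta_n\big(M+\lambda(P-M),\,M+\lambda(Q-M)\big)=\lambda\Delta_n(P,Q),\qquad0\le\lambda\le1. \tag{2.3}$$

We use the minimax theorem of Fan (1953) in the following form. Suppose that $\Phi(x,y)$ is concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\max_x\inf_y\Phi=\inf_y\max_x\Phi$.

**2.3 Lemma.** *Let $\mathcal G$ be the set of families of measurable functions $1=g_0\ge g_1\ge\dots\ge g_{a-1}\ge0$ with $Mg_k\le b_k$, and write $G=\sum_{k<a}g_k$. Then*
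$$\frac{\Delta_n^2(P,Q)}n=\sup_{|f|\le2}\{2(Pf-Qf)-V_n(f,M)\}=4\min_{\mathcal G}M(\psi^2/G). \tag{2.4}$$
*Moreover, with $\|P-Q\|_1=2M|\psi|$,*
$$\|P-Q\|_1\Big(n\Big/\sum_{k<a}b_k\Big)^{1/2}\le\Delta_n(P,Q)\le 3n/a. \tag{2.5}$$

*Proof.* By homogeneity, $\Delta_n^2/n$ is the supremum of $2(Pf-Qf)-V_n(f,M)$ over bounded $f$. By (2.2), this expression equals
$$\min_{\mathcal G}M(4\psi f-Gf^2).$$
The integrand is concave in the value of $f$ and is largest at $2\psi/G\in[-2,2]$. Hence truncating $f$ at $\pm2$ does not decrease it. The set $\mathcal G$ is convex and weak\* compact in $L^\infty(M)^a$, so the supremum and the minimum may be exchanged. This gives (2.4).

For the left side of (2.5), take a multiple of $\operatorname{sgn}\psi$ for $f$. For the right side, note that $|Pf-Qf|^2\le4Mf^2$ and $V_n(f,M)\ge Mf^2\sum_{k<a}b_k$, while
$$\sum_{k<a}b_k\ge1+\frac{a(a-1)}{2n}\ge\frac{a^2}{2n}.\qquad\square$$

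With $g_k(x)=\mathbf P(\tau>k\mid X=x)$, (2.4) is the formula in the Introduction. If $b_1=0$, then $G=1$, and $\Delta_n$ is equivalent to $\sqrt n$ times the Hellinger distance.

We also quote the following results.

(a) *Covariance inequality* [Rio (1993)]. If bounded variables $U$ and $W$ are determined by $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$, respectively, then $|\operatorname{Cov}(U,W)|\le4\int_0^{\alpha_k}U^*W^*$.

(b) *Coupling* [Berbee (1979); see Viennet (1997)]. Take finitely many blocks of the sequence, separated by gaps of at least $m$ indices. On an extended space there are independent blocks with the same individual laws, each differing from its original with probability at most $\beta_m$.

(c) *Poisson processes.* Consider two Poisson processes with integrable intensities $\lambda$ and $\lambda'$. Their Hellinger affinity is $\exp\{-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\}$, so
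$$\mathrm{TV}^2\le\int\frac{(\lambda-\lambda')^2}{\lambda+\lambda'}. \tag{2.6}$$
Their Kullback divergence is $\int\{\lambda\log(\lambda/\lambda')-\lambda+\lambda'\}$. This is at most $\int(\lambda-\lambda')^2/\lambda'$, and at most $\int\lambda'$ if $\lambda\le\lambda'$.

(d) *Fano and Assouad* [see Yu (1997)]. If $N$ laws each have Kullback divergence at most $K$ from one reference law, then any rule for identifying them errs, for one of them, with probability at least $1-(K+\log2)/\log N$. If laws indexed by $\{-1,1\}^N$ are within total variation $1/4$ at neighboring indices, then any rule has, at some index, an expected fraction of wrong coordinates of at least $3/8$. That fraction is then at least $1/8$ with probability at least $1/4$.

**2.4 Definition.** For nonempty models $\mathcal P_0,\mathcal P_1$, let
$$e_n(\mathcal P_0,\mathcal P_1)=\inf_\varphi\Big\{\sup_{\mathcal M(\mathcal P_0)}\mathbf E\varphi+\sup_{\mathcal M(\mathcal P_1)}\mathbf E(1-\varphi)\Big\},$$
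where $\varphi=\varphi(X_1,\dots,X_n)\in[0,1]$.

For a model $\mathcal P$ and a loss, let $R_n(x)$ be the infimum over estimators of $\sup_{\mathcal M(\mathcal P)}\mathbf P(\text{loss}\ge x)$. A rate $\varepsilon_n$ is *attainable* if $\lim_{C\to\infty}\limsup_nR_n(C\varepsilon_n)=0$. It is the *minimax rate* if, in addition, $\liminf_nR_n(c\varepsilon_n)>0$ for some $c>0$.

A model is *dominated* if all its members have densities with respect to one σ-finite measure $\mu$.

## 3. Minimax theorems: The main results.

We begin with testing, and then turn to functionals and densities. The mixing bound is arbitrary unless it is specified.

**3.1 Theorem (Testing).** *Let $\mathcal P_0,\mathcal P_1$ be nonempty, convex and dominated. Let $n\ge1$ and*
$$\Delta=\inf\{\Delta_n(P,Q):P\in\mathcal P_0,\ Q\in\mathcal P_1\}.$$
*Then*
$$1-12\Delta\le e_n(\mathcal P_0,\mathcal P_1)\le32/\Delta.$$
*The upper bound is achieved by a test that compares $P_nf$ with a constant, for a single bounded $f$.*

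The next result evaluates $\Delta_n$. Write $\psi^*=\psi_M^*$ and
$$\Psi(u)=\int_0^u\psi^*,\qquad W_n(u)=\sum_{k<a_n}\min(b_k,u),\qquad J_n=\int_0^1\frac{2\Psi(u)\psi^*(u)}{W_n(u)}\,du.$$

**3.2 Theorem (Explicit form).** *For all $P$, $Q$ and $n$,*
$$nJ_n\le\Delta_n^2(P,Q)\le32\,nJ_n.$$

**3.3 Corollary.** *For $P\ne Q$, let $\delta$ be their total variation distance, and let $n^*$ be the least $n$ with $e_n(\{P\},\{Q\})\le1/2$. With constants depending only on $r$ or $\rho$,*
$$
n^*\asymp\begin{cases}
\delta^{-(1+r)/r}, & b_k=(1+k)^{-r},\ 0<r<1,\\[3pt]
\Big(\displaystyle\int_0^1\psi^*(u)^2u^{1/r}\,du\Big)^{-1}, & b_k=(1+k)^{-r},\ r>1,\\[8pt]
\Big(\displaystyle\int_0^1\frac{\psi^*(u)^2}{\log(e/u)}\,du\Big)^{-1}, & b_k=\rho^k,\ 0<\rho<1.
\end{cases}
$$

By Lemma 4.1 of Yu (1994), retaining every $Ka_n$th observation gives $\lfloor n/(Ka_n)\rfloor$ variables whose joint law is within total variation $1/K$ of an iid sample. No other procedure does essentially better.

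**3.4 Corollary (Optimality of blocking).** *Suppose that $S$ has at least two points. Suppose that a Markov kernel from $S^n$ to $S^m$ carries the law of $(X_1,\dots,X_n)$ to within total variation $1/8$ of $P^m$, for every $P$ and every member of $\mathcal M(P)$. Then $m\le10^5\,n/a_n$.*

**3.5 Theorem (Affine functionals).** *Let $T$ be an affine real functional on a convex dominated model $\mathcal P$. Suppose that*
$$\omega_n=\sup\{|T(P)-T(Q)|:P,Q\in\mathcal P,\ \Delta_n(P,Q)\le1\}$$
*is positive and finite. Then every estimator $\hat T$ satisfies*
$$\sup_{\mathcal M(\mathcal P)}\mathbf P\{|\hat T-T(P)|\ge\omega_n/96\}\ge1/4.$$
*Conversely, there is an estimator such that, with an absolute constant $C$,*
$$\sup_{\mathcal M(\mathcal P)}\mathbf P\{|\hat T-T(P)|\ge x\omega_n\}\le C/x\qquad\text{for all }x>0.$$

**Remarks.** (i) The cost of dependence varies with the problem. For $r>1$, detecting a small shift $\theta$ in a normal law takes order $\theta^{-2}$ observations, as in the iid case. For a uniform law it takes order $\theta^{-1-1/r}$, against $\theta^{-1}$ in the iid case. For $r<1$, both take order $\theta^{-1-1/r}$.

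(ii) Let $r<1$ and $T(P)=P(A)$, and suppose that $T$ is not constant on $\mathcal P$. Then $\omega_n\asymp n^{-r/(1+r)}$, by (A.1) below and convexity of $\mathcal P$. Thus no estimator improves the limiting exponent in Corollary 3.2 of Yu (1994), even for one set and a one-parameter mixture model.

(iii) Theorems 3.1 and 3.5 and Corollary 3.3 remain true if $\alpha_k$ replaces $\beta_k$ in Definition 2.1. The class of sequences becomes larger, and the upper bounds use only $\alpha_k\le b_k$.

The next theorem is the counterpart of the Le Cam–Birgé bound. The sample size needed for estimation is at most of the order of that needed for testing, multiplied by the entropy.

**3.6 Theorem (From tests to estimators).** *Let $\mathcal P$ be dominated, and let $\|\cdot\|$ be a seminorm on its linear span. Suppose that $N$ closed balls of radius $\varepsilon$, centered in $\mathcal P$, cover $\mathcal P$. Suppose that $\Delta_m(P,Q)\ge\Delta\ge256$ whenever $P,Q$ lie in the convex hull of $\mathcal P$ and $\|P-Q\|\ge\varepsilon$. If $K$ is a positive integer and $n\ge2Km$, there is an estimator with*
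$$\sup_{\mathcal M(\mathcal P)}\mathbf P\{\|\hat P-P\|>4\varepsilon\}\le Ne^{-K/8}+24/\Delta.$$

For a set $\mathcal P$ of densities, let $N(\varepsilon)$ be its covering number in $L^1(\mu)$, with centers in $\mathcal P$. A *bracket* $[l,u]$ is the set of functions lying between $l$ and $u$.

**3.7 Theorem ($L^1$ rates).** *Assume that $b_k\to0$, and let $w>0$. Put*
$$A(\varepsilon)=\sum_{k:\,b_k\ge\varepsilon}b_k,\qquad\varepsilon_n=\inf\{\varepsilon>0:A(\varepsilon)\le n\varepsilon^{2+w}\}.$$

(i) *If $\log N(\varepsilon)=O(\varepsilon^{-w})$ as $\varepsilon\to0$, then $\varepsilon_n$ is attainable for $L^1$ loss.*

(ii) *Suppose that $\log N(\varepsilon)\asymp\varepsilon^{-w}$ as $\varepsilon\to0$. Then $\varepsilon_n$ is the minimax rate under either of the following conditions:*

- (B1) *$\mathcal P$ is covered by $\exp\{O(\varepsilon^{-w})\}$ brackets of the form $[l,(1+\varepsilon)l]$;*
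- (B2) *$b_k=(1+k)^{-r}$ with $0<r<1$, and $\mathcal P$ is covered by $\exp\{O(\varepsilon^{-w})\}$ brackets with $\int(u-l)\,d\mu\le\varepsilon$.*

For $s>0$ and $L>1$, let $\mathcal H(s,L)$ be the set of densities on $[0,1]^d$ with the following properties. The derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$, and those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**3.8 Theorem (Hölder densities).** *Let $b_k=(1+k)^{-r}$ with $r>0$, $r\ne1$. Put*
$$\kappa=\max(2,\,1+1/r),\qquad D=s\kappa+d.$$
*For $1\le q\le\infty$ with $q\ne rD/s$, the minimax rate over $\mathcal H(s,L)$ for $L^q$ loss is*
$$\max\big\{n^{-s/D},\ n^{-(s+d/q)/(D+d/r)}\big\}.$$
*It is attained by an estimator that depends on neither $r$ nor $q$.*

**Remarks.** (i) In Theorem 3.7, $\varepsilon_n$ is of the iid order $n^{-1/(2+w)}$ if and only if $\sum b_k<\infty$. For $b_k=(1+k)^{-r}$, its order is $(\log n/n)^{1/(2+w)}$ if $r=1$, and $n^{-1/(1+1/r+w)}$ if $r<1$.

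(ii) Condition (B1) holds if the densities are bounded away from zero and have entropy $O(\varepsilon^{-w})$ in the supremum norm. Condition (B2) places no restriction on likelihood ratios.

(iii) For $r>1$, Theorem 3.8 gives the iid rate when $q<r(2+d/s)$, and a strictly smaller exponent when $q>r(2+d/s)$. The sufficient condition of Viennet (1997), which concerns the expected $q$th power of the loss, is $q<r+1$.

## 4. Proofs.

Blocking replaces a mixing sequence by independent pieces. For lower bounds we go the other way and build a mixing sequence out of independent pieces.

Split the marginal law into strata $\nu_1,\nu_2,\dots$, and repeat each value drawn from $\nu_t$ about $t$ times. The sequence forgets its past after $k$ steps unless a repetition is in progress, so $\beta_k$ is controlled by the mass of the strata beyond $k$. On the other hand, the statistician sees only about $n|\nu_t|/t$ independent draws from stratum $t$. Lemma 2.3 will tell us how to choose the strata.

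**4.1 Lemma (RB sequences).** *Let $R$ be a probability measure, and suppose that the laws $P_\theta$ have decompositions into finite nonnegative measures*
$$P_\theta=\tfrac12R+\sum_{t=1}^n\nu_{\theta,t},\qquad\sum_{t>k}|\nu_{\theta,t}|\le b_k/3\quad(k\ge1). \tag{4.1}$$
*Then there are sequences in $\mathcal M(P_\theta)$ such that $(X_1,\dots,X_n)$ is obtained, by a randomization not depending on $\theta$, from independent Poisson processes with intensities*
$$3n\,\nu_{\theta,t}/t,\qquad1\le t\le n.$$

*Proof.* Suppress $\theta$, and let $c=2\log2$. Independently for each $j\in\mathbb Z$ and each $t$, take a Poisson process on $S$ with intensity $c\nu_t/t$. Each of its points is a *block*, which covers the sites $j,\dots,j+t-1$ and carries that point as its value. Give the blocks independent uniform priorities. Let $X_i$ be the value of the block of highest priority that covers $i$. If there is no such block, draw $X_i$ independently from $R$.

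This sequence is stationary. The number of blocks covering a site is Poisson with mean $c\sum_t|\nu_t|=\log2$, and their values are iid with law $2\sum_t\nu_t$. Hence the marginal law is $P$.

Call a block *crossing* if it covers both $0$ and $k$. The expected number of crossing blocks is at most $c\sum_{t>k}|\nu_t|$. Recompute $(X_i)_{i\ge k}$ after replacing the crossing blocks by an independent copy. The result has the same law and is independent of $(X_i)_{i\le0}$. It equals the original unless one of the two families of crossing blocks is nonempty. Since $2c<3$, we obtain $\beta_k\le b_k$.

A block of length $t$ that meets $\{1,\dots,n\}$ has $n+t-1$ possible positions, and $c(n+t-1)\le3n$. All these blocks can therefore be generated by thinning a Poisson process of intensity $3n\nu_t/t$ and assigning uniform positions and priorities. Neither these operations nor the draws from $R$ involve $\theta$. $\square$

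**4.2 Lemma.** *For any $P$ and $Q$ there are sequences in $\mathcal M(P)$ and $\mathcal M(Q)$ whose first $n$ observations have laws within total variation $12\Delta_n(P,Q)$.*

*Proof.* Write $\Delta=\Delta_n(P,Q)$. We may assume that $\Delta\le1/12$. By (2.5), $\delta:=M|\psi|\le\Delta/2<1/4$. The common part $\Gamma=(1-|\psi|)M$ has mass $1-\delta$, and
$$P=\Gamma+2\psi^+M,\qquad Q=\Gamma+2\psi^-M.$$
Let $R=\Gamma/(1-\delta)$. Then $\Gamma-R/2=\gamma\Gamma$ for a constant $\gamma\in[1/3,1/2]$.

Take a minimizing family in (2.4). Keep $g_0=1$, divide $g_1,\dots,g_{a-1}$ by 15, and put $g_a=0$. Use the same letters for the new family and its sum $G$. Then
$$Mg_k\le b_k/15\quad(k\ge1),\qquad M(\psi^2/G)\le15\Delta^2/(4n). \tag{4.2}$$
For $1\le t\le a$, define the functions
$$\pi_t=g_{t-1}-g_t,\qquad\sigma_t=t\pi_t/G.$$
Since $\sum_tt\pi_t=G$, we have, with $0/0=0$,
$$\sum_t\pi_t=\sum_t\sigma_t=1,\qquad\sum_t\frac{\sigma_t}t=\sum_t\frac{\sigma_t^2}{t\pi_t}=\frac1G. \tag{4.3}$$
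We distribute the common mass according to $\pi_t$ and the differing mass according to $\sigma_t$:
$$\nu_{P,t}=\gamma\pi_t\Gamma+2\sigma_t\psi^+M,\qquad\nu_{Q,t}=\gamma\pi_t\Gamma+2\sigma_t\psi^-M.$$
These measures sum to $P-R/2$ and $Q-R/2$.

We check the tail condition in (4.1). It is trivial for $k\ge a$, so let $1\le k<a$. Since $x\le1+x^2$,
$$\sigma_t|\psi|\le\pi_t\big(1+at\psi^2/G^2\big).$$
By (4.2) and (2.1), either family of strata therefore satisfies
$$\sum_{t>k}|\nu_t|\le\tfrac52Mg_k+2aM(\psi^2/G)\le\big(\tfrac16+15\Delta^2\big)b_k\le b_k/3.$$

Next, let $p_t,q_t$ be the densities of $\nu_{P,t},\nu_{Q,t}$ with respect to $M$. Then
$$\frac{(p_t-q_t)^2}{p_t+q_t}=\frac{4\sigma_t^2\psi^2}{2\gamma\pi_t(1-|\psi|)+2\sigma_t|\psi|}.$$
This is at most $12\sigma_t^2\psi^2/\pi_t$ where $|\psi|\le1/2$, and at most $4\sigma_t\psi^2$ elsewhere. By (4.3) and (4.2),
$$\sum_t\frac{3n}t\int\frac{(p_t-q_t)^2}{p_t+q_t}\,dM\le36n\,M(\psi^2/G)\le135\Delta^2.$$
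Lemma 4.1 and (2.6) complete the proof. $\square$

The matching upper bound is a blocking estimate of the kind found in Rio (2017), Chapter 6.

**4.3 Lemma.** *If $\alpha_k\le b_k$ for all $k\geq1$, then for bounded $f$,*
$$\mathbf E|P_nf-Pf|\le8\{V_n(f,P)/n\}^{1/2}.$$

*Proof.* Write $V=V_n(f,P)$. Divide $\{1,\dots,n\}$ into consecutive blocks $H_j$ of length $a$, the last possibly shorter. Put
$$Y_j=\sum_{i\in H_j}(f(X_i)-Pf),\qquad\mathcal F_j=\sigma(X_i:i\le ja).$$
By (a), $\mathbf EY_j^2\le8|H_j|V$. The variables $Y_j-\mathbf E(Y_j\mid\mathcal F_{j-2})$ are orthogonal for $j$ of a given parity, and their second moments obey the same bound. Their total sum thus has $L^1$ norm at most $4\sqrt{nV}$.

For $i\in H_j$, apply (a) to $f(X_i)$ and the sign of $\mathbf E(f(X_i)-Pf\mid\mathcal F_{j-2})$. With (2.1), this gives
$$\mathbf E\big|\mathbf E(f(X_i)-Pf\mid\mathcal F_{j-2})\big|\le4\int_0^{b_a}f_P^*\le4(b_aV/a)^{1/2}\le4(V/n)^{1/2}.$$
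Summing over $i$ proves the lemma. $\square$

**Proof of Theorem 3.1.** The lower bound follows from Lemma 4.2. For the upper bound, assume that $\Delta>0$. We use a saddle point argument, in the manner of Le Cam (1973) and Juditsky and Nemirovski (2009).

Let $\mu$ dominate both models, and consider
$$\Phi(f;P,Q)=2(Pf-Qf)-V_n\big(f,(P+Q)/2\big)$$
for $f$ in the weak\* compact ball $\{|f|\le2\}$ of $L^\infty(\mu)$. This function is convex in $(P,Q)$ and concave in $f$. It is also weak\* upper semicontinuous in $f$. Indeed, $V_n(f,M)$ is the supremum of the weak\* continuous functions $f\mapsto M(2Gfh-Gh^2)$ over $\mathcal G$ and bounded $h$.

By Fan's theorem and (2.4), a single $f$ satisfies $\Phi(f;P,Q)\ge\Delta^2/n$ for all pairs. Concavity of $V_n$ in the law then gives
$$\inf_{P\in\mathcal P_0}\{Pf-\tfrac14V_n(f,P)\}-\sup_{Q\in\mathcal P_1}\{Qf+\tfrac14V_n(f,Q)\}\ge\frac{\Delta^2}{2n}.$$
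Let $z$ be the midpoint of this infimum and this supremum, and reject $\mathcal P_0$ when $P_nf\le z$. For $P\in\mathcal P_0$,
$$Pf-z\ge\frac{V_n(f,P)}4+\frac{\Delta^2}{4n}\ge\frac\Delta2\Big(\frac{V_n(f,P)}n\Big)^{1/2}.$$
By Lemma 4.3 and Markov's inequality, the error probability is at most $16/\Delta$. The same argument applies to $\mathcal P_1$. $\square$

**Proof of Corollary 3.4.** Call two points of $S$ zero and one. Let $P$ be the point mass at zero. Let $Q$ give mass $\varepsilon=10^{-5}a/n$ to one and the rest to zero. Then $\psi(1)=-1$ and $0\le\psi(0)\le\varepsilon$.

For $1\le k<a$, take $g_k(1)=1$ and $g_k(0)=\varepsilon/2$. This family is in $\mathcal G$ by (2.1), and it has $G(1)=a$ and $G(0)\ge a\varepsilon/2$. By (2.4), $\Delta_n^2\le10n\varepsilon/a=10^{-4}$. Hence $e_n(\{P\},\{Q\})\ge0.88$.

Now apply the kernel, and reject $P$ if its output contains a one. The sum of errors is at most $e^{-m\varepsilon}+1/4$. Thus $e^{-m\varepsilon}\ge0.63$, and $m\le1/\varepsilon$. $\square$

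**Proof of Theorem 3.5.** Choose $P,Q\in\mathcal P$ with $\Delta_n(P,Q)\le1$ and $|T(P)-T(Q)|\ge\omega_n/2$. Apply (2.3) with $\lambda=1/24$. The new pair has $e_n\ge1/2$, and its values of $T$ differ by at least $\omega_n/48$. Selecting the value nearer to $\hat T$ is a test, which proves the lower bound.

For the upper bound we adapt the search of Donoho and Liu (1991). Put $h_j=2^j\omega_n$ for $j\ge1$. By (2.3), $|T(P)-T(Q)|\ge h_j$ implies $\Delta_n(P,Q)\ge2^j$. For each $z\in h_j\mathbb Z$, Theorem 3.1 therefore gives a test between
$$\text{low: }\ T\le z\qquad\text{and}\qquad\text{high: }\ T\ge z+h_j$$
with errors at most $32\cdot2^{-j}$. If a hypothesis is empty, use a constant test.

Call a real number $y$ *$i$-consistent* if, for every $j\ge i$, the level $j$ tests answer low for $y\le z\le y+4h_j$ and high for $y-4h_j\le z\le y-h_j$. At most nine tests are involved at each level. Hence $T(P)$ fails to be $i$-consistent with probability at most $576\cdot2^{-i}$.

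Two $i$-consistent numbers $y<y'$ differ by less than $2h_i$. Otherwise choose $j\ge i$ with $2h_j\le y'-y<4h_j$. The test at the grid point in $[y,y+h_j)$ would have to answer both low and high.

Consistency depends only on the position of $y$ relative to $2\omega_n\mathbb Z$. So if an $i$-consistent number exists, one exists in $\omega_n\mathbb Z$. Take the least such $i$, and let $\hat T$ be the first $i$-consistent point in a fixed enumeration of $\omega_n\mathbb Z$. Put $\hat T=0$ if there is no such $i$. Whenever $T(P)$ is $i$-consistent, so is $\hat T$. Therefore
$$\mathbf P\{|\hat T-T(P)|\ge2^{i+1}\omega_n\}\le576\cdot2^{-i}\qquad(i\ge1).\qquad\square$$

**Proof of Theorem 3.6.** We combine Birgé's tournament with a majority vote over blocks; for the use of such votes with mixing data, see Lerasle and Oliveira (2011).

Call two centers *opponents* if their distance is at least $3\varepsilon$. If there are no opponents, any center will do. Otherwise (2.1) and (2.5) give
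$$b_m\le b_{a_m}\le a_m/m\le3/\Delta.$$

Intersect each ball with the convex hull of $\mathcal P$. For each pair of opponents, Theorem 3.1 gives a test between the resulting convex sets that uses $m$ observations and has errors at most $1/8$. Apply it to each of $K$ blocks of length $m$, separated by gaps of length $m$. A center *beats* an opponent if more than half of the blocks favor it. Let $\hat P$ be the first center that beats all its opponents, or the first center if there is none.

Fix a ball that contains $P$, and couple the blocks with independent ones by (b). By Markov's inequality, more than $K/8$ blocks are changed with probability at most $24/\Delta$. By Hoeffding's inequality, at least $3K/8$ of the independent blocks favor a given opponent with probability at most $e^{-K/8}$.

Outside these events, the center of the fixed ball beats all its opponents. Then $\hat P$ is not one of those opponents, and $\|\hat P-P\|\le4\varepsilon$. $\square$

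**Proof of Theorem 3.7.** The function $A$ is finite and nonincreasing, and $A\ge1$ on $(0,1]$. Hence $0<\varepsilon_n\to0$. Take $n$ large.

(i) Put $\varepsilon=2\varepsilon_n$, $m=\lceil n\varepsilon^w\rceil$ and $K=\lfloor n/(2m)\rfloor$. Then $A(\varepsilon)\le m\varepsilon^2$ and $K\ge\varepsilon^{-w}/5$. An index $k<a_m$ with $b_k<\varepsilon$ satisfies $1\le k<mb_k<m\varepsilon$. Thus
$$\sum_{k<a_m}b_k\le A(\varepsilon)+m\varepsilon^2\le2m\varepsilon^2.$$
By (2.5), $\Delta_m(P,Q)\ge\|P-Q\|_1/(\sqrt2\,\varepsilon)$.

Apply Theorem 3.6 with radius $\lambda\varepsilon$ and $\Delta=\lambda/\sqrt2$. For every sufficiently large fixed $\lambda$ we have $N(\lambda\varepsilon)\le e^{K/16}$. The loss then exceeds $8\lambda\varepsilon_n$ with probability at most $e^{-K/16}+24\sqrt2/\lambda$, and $K\to\infty$.

(ii) Put $\varepsilon=\varepsilon_n/2$, so that $A(\varepsilon)>n\varepsilon^{2+w}$. Let $t_0$ be the smaller of $n$ and $\#\{k\ge0:b_k\ge\varepsilon\}$. Then
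$$\sum_{k<t_0}b_k\ge\min\{A(\varepsilon),\,n\varepsilon\}\ge n\varepsilon^{2+w}. \tag{4.4}$$

Fix $\lambda$ so large that, for small $\zeta$, the number of brackets at level $\lambda\zeta$ is at most $N(\zeta)^{1/2}$. Take $\zeta=c\varepsilon$, where $c\le1/(6\lambda)$ will be chosen small. A maximal $\zeta$-separated subset of $\mathcal P$ has at least $N(\zeta)$ elements. So one bracket $[l,u]$ contains $\zeta$-separated densities $p_\theta$ whose number is at least $\exp(c_0\zeta^{-w})$, where $c_0>0$ does not depend on $c$.

We may take $l\ge0$. In both cases, $\int(p_\theta-l)\le\lambda\zeta\le\varepsilon/6$. Identifying measures with their densities, let $R=l/\int l$. Then $l-R/2=\gamma l$ with $\gamma\in[1/3,1/2]$.

Under (B1), define constants $g_0=1$, $g_k=b_k/3$ for $1\le k<t_0$, and $g_{t_0}=0$. Define $G$, $\pi_t$ and $\sigma_t$ from them as in Lemma 4.2, and set
$$\nu_{\theta,t}=\gamma\pi_tl+\sigma_t(p_\theta-l),\qquad1\le t\le t_0.$$
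For $1\le k<t_0$, the mass of the strata beyond $k$ is at most $b_k/6+\varepsilon/6\le b_k/3$. Thus Lemma 4.1 applies. Use the strata $\gamma\pi_tl$ as reference. By (c), (4.3) and (4.4), the Kullback divergence is at most
$$\frac{3n}G\int\frac{(p_\theta-l)^2}{\gamma l}\le\frac{27(\lambda\zeta)^2}{\varepsilon^{2+w}}=27\lambda^2c^{2+w}\zeta^{-w}.$$

Under (B2), we have $A(\varepsilon)\asymp\varepsilon\,\#\{k:b_k\ge\varepsilon\}$. Hence $t_0\gtrsim n\varepsilon^{1+w}$, and $t_0\ge2$ for large $n$. Use just two strata,
$$\nu_{\theta,1}=\gamma l,\qquad\nu_{\theta,t_0}=p_\theta-l.$$
They satisfy (4.1). Take $\gamma l$ and $u-l$ as reference. By (c), the divergence is at most
$$3n\lambda\zeta/t_0\lesssim\lambda c^{1+w}\zeta^{-w}.$$

In either case, choose $c$ so that the divergence is at most $c_0\zeta^{-w}/4$. By Fano's inequality, every estimator has loss at least $\zeta/2$ with probability at least $1/2$ for some $\theta$. $\square$

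We turn to Hölder densities. For $h=2^{-j}$, divide $[0,1]^d$ into dyadic cubes of side $h$. Let $\Pi_h$ be the $L^2$ projection onto functions that are polynomials of degree less than $\lceil s\rceil$ on each cube. Let $\hat p_h$ be the corresponding projection estimator. By Taylor's theorem, there is $B=B(s,d,L)$ such that
$$\|p-\Pi_hp\|_\infty\le Bh^s\qquad\text{for }p\in\mathcal H(s,L).$$
Call a cube *bad* if $|\hat p_h-\Pi_hp|>h^s$ somewhere on it. Let $Z_h$ be the total volume of the bad cubes.

**4.4 Lemma.** *Under the assumptions of Theorem 3.8, uniformly over $\mathcal M(\mathcal H(s,L))$,*
$$\mathbf EZ_h\lesssim(nh^D)^{-r}.$$

*Proof.* Expand in a rescaled orthonormal polynomial basis on each cube. If a cube $E$ is bad, then $|P_nf-Pf|>\eta:=c_1h^{s+d}$ for one of a bounded number of functions with $|f|\le1_E$. It suffices to treat one such function $f_E$ for each cube.

Put $\ell=\lfloor r\rfloor+1$ and $m=\lfloor n\eta/(8\ell)\rfloor$. If $m=0$, then $nh^D\lesssim1$ and there is nothing to prove. Otherwise cut the sample into blocks of length $m$. Apply (b) to the odd and to the even blocks, and let $\tilde P_n$ be the empirical measure of the coupled sample.

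Since the cubes are disjoint,
$$\sum_E\mathbf E|P_nf_E-\tilde P_nf_E|\le2b_m.$$
The cubes for which this difference exceeds $\eta/2$ thus have expected volume at most
$$4h^db_m/\eta\lesssim h^{-s}(nh^{s+d})^{-r}\le(nh^D)^{-r}. \tag{4.5}$$

Let $c_k(E)$ be the variation on $E\times E$ of the signed measure $\mathcal L(X_0,X_k)-P\otimes P$, and put $v_E=\sum_{k<m}c_k(E)$. Then
$$|\operatorname{Cov}(f_E(X_0),f_E(X_k))|\le c_k(E)\le2Lh^d,\qquad\sum_Ec_k(E)\le2b_k. \tag{4.6}$$
The centered block sums of either parity are independent. They are bounded by $2m\le x/\ell$, where $x=n\eta/4$, and their variances add up to at most $2nv_E$. By Bennett's inequality, their sum exceeds $x$ in absolute value with probability at most $2(2e\ell nv_E/x^2)^\ell$. It remains to bound
$$\Sigma:=\sum_Eh^d\min\{1,\ v_E/(n\eta^2)\}^\ell.$$

If $r<1$, then $\ell=1$, and (4.6) gives $\Sigma\lesssim h^dm^{1-r}/(n\eta^2)$. This has the same order as the middle term of (4.5).

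If $r>1$, take $y\ge4L$ and $k_0=\lfloor y/(4L)\rfloor$. By (4.6), $v_E>yh^d$ forces $\sum_{k\ge k_0}c_k(E)>yh^d/2$. The total volume of such cubes is therefore at most
$$\frac4y\sum_{k\ge k_0}b_k\lesssim y^{-r}.$$
The bound $O(y^{-r})$ is trivial for $y<4L$. Put $Y=n\eta^2/h^d\asymp nh^D$. Since $\ell>r$,
$$\Sigma\lesssim Y^{-\ell}\int_0^Yy^{\ell-1-r}\,dy\lesssim Y^{-r}.\qquad\square$$

**Proof of Theorem 3.8.** Put
$$h_-=n^{-1/D},\qquad h_+=n^{-1/(D+d/r)}.$$
The asserted rate is $\max(h_-^s,\ h_+^{s+d/q})$.

*Upper bound.* We intersect intervals, as in Goldenshluger and Nemirovski (1997). Here the widths come from the known bias, because the stochastic error is unknown. For $0\le j\le n$, let $U_j(x)$ be the closed interval with center $\hat p_{2^{-j}}(x)$ and half-length $(B+1)2^{-js}$. Starting from $[0,L]$, intersect successively with $U_0(x),\dots,U_n(x)$. Let $\hat p(x)$ be the midpoint of the last nonempty intersection.

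If none of the cubes containing $x$ at levels $0,\dots,j$ is bad, then both $p(x)$ and $\hat p(x)$ lie in $U_j(x)$. Hence
$$|\hat p(x)-p(x)|\lesssim h_-^s+\max_{h\ge h_-}h^s\,1\{x\text{ lies in a bad cube of side }h\},$$
where $h$ runs over dyadic values.

Fix $K\geq1$. By Lemma 4.4, the probability that there is a bad cube of side greater than $Kh_+$ is at most
$$\sum_{h>Kh_+}h^{-d}\,\mathbf EZ_h\lesssim K^{-(d+rD)}.$$
Outside this event, $\|\hat p-p\|_\infty\lesssim(Kh_+)^s$, which settles the case $q=\infty$. For $q<\infty$, outside the same event,
$$\|\hat p-p\|_q^q\lesssim h_-^{sq}+\sum_{h_-\le h\le Kh_+}h^{sq}Z_h.$$
The expectation of the sum is at most a constant times $n^{-r}\sum h^{sq-rD}$. Since $sq\ne rD$, this geometric sum is controlled by its end terms. It is thus at most $C_K(h_-^{sq}+h_+^{sq+d})$. Markov's inequality shows that the rate is attainable.

*Lower bound.* Fix a smooth nonzero function $\phi$, supported inside the unit cube, with $\int\phi=0$ and $|\phi|\le1$. Let $\phi_E$ be its rescaling to a cube $E$ of side $h$. We use two configurations:

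- all the cubes, with $h\asymp h_-$;
- a single cube, with $h\asymp h_+$.

Let $U$ be the union of the chosen cubes and $v$ its volume. In both configurations, $nh^Dv^{1/r}\asymp1$. For signs $\theta_E$, put
$$p_\theta=1+\varepsilon\sum_E\theta_E\phi_E,\qquad\varepsilon=c_2h^s.$$
These densities belong to $\mathcal H(s,L)$ if $c_2$ is small.

Take $z=1/4$ if $r>1$, and $z=2\varepsilon$ if $r<1$. Let $t=\lfloor(3zv)^{-1/r}\rfloor$. For large $n$ we have $t\ge1$ and $t\lesssim nh^Dz^{-1/r}=o(n)$. Let $R$ be Lebesgue measure, and use strata with densities
$$\nu_{\theta,1}=\tfrac12-z1_U,\qquad\nu_{\theta,t}=z1_U+\varepsilon\sum_E\theta_E\phi_E,$$
adding the two if $t=1$. The second has mass $zv\le b_{t-1}/3$, so Lemma 4.1 applies.

By (2.6), the squared total variation distance between samples at neighboring indices is at most
$$\frac{6n\varepsilon^2h^d}{tz}\lesssim n\varepsilon^2z^{1/r-1}h^dv^{1/r}\lesssim c_2^\kappa.$$
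This is at most $1/16$ if $c_2$ is small.

Given any estimator, choose on each cube the sign whose density is nearer to it in $L^q(E)$. A wrong sign entails an error of at least $\varepsilon\|\phi_E\|_q$ on that cube. By Assouad's lemma, for some $\theta$ the loss is at least a constant times $\varepsilon v^{1/q}$ with probability at least $1/4$. The two configurations give the orders $h_-^s$ and $h_+^{s+d/q}$. $\square$

## APPENDIX

**Evaluation of $\Delta_n$.** Theorem 3.2 is a case of the duality for Lorentz spaces due to Sawyer (1990). We give the short proof in order to cover atoms and to obtain the constants.

**Proof of Theorem 3.2.** The function $W=W_n$ is continuous and strictly increasing on $[0,1]$, and
$$V_n(f,M)=\int_0^1(f_M^*)^2\,dW.$$
Let $\Theta=\Psi\circ W^{-1}$, extended as a constant beyond $W(1)$. By Fubini's theorem,
$$J_n=\int_0^\infty\frac{d(\Theta^2)(y)}y=\int_0^\infty\frac{\Theta(y)^2}{y^2}\,dy.$$
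This is finite because $\Theta(y)\le\min(y,1)$.

Given $f$, let $F=f_M^*\circ W^{-1}$, extended by zero. The rearrangement inequality, monotonicity and the Cauchy–Schwarz inequality give
$$|M(\psi f)|\le\int F\,d\Theta\le\sum_{j\in\mathbb Z}F(2^j)\Theta(2^{j+1})\le\Big(2\int F^2\Big)^{1/2}(4J_n)^{1/2}.$$
Since $\int F^2=V_n(f,M)$ and $Pf-Qf=2M(\psi f)$, it follows that $\Delta_n^2\le32nJ_n$.

For the converse, take $F(x)=\int_x^\infty\Theta(y)y^{-2}\,dy$. Then $\int F\,d\Theta=J_n$, and Hardy's inequality gives $\int F^2\le4J_n$. On an extension of $(S,M)$, choose a uniform variable $\xi$ with $|\psi|=\psi^*(\xi)$. Put
$$f(x)=\operatorname{sgn}\psi(x)\ \mathbf E\{F(W(\xi))\mid x\}.$$
Then $M(\psi f)=J_n$. Jensen's inequality and (2.2) give $\int_0^u(f_M^*)^2\le\int_0^u(F\circ W)^2$ for every $u$, so $V_n(f,M)\le4J_n$. Truncating $f$ and passing to the limit yields $\Delta_n^2\ge nJ_n$. $\square$

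**Proof of Corollary 3.3.** By Theorem 3.1, $\Delta_n\ge64$ implies $n\ge n^*$, and $\Delta_{n^*}\ge1/24$. Put $u_n=a/n$, and note that $\Psi(u)\le u$ and $\Psi(1)=\delta$.

Suppose first that $r<1$. Then $u_n\asymp n^{-r/(1+r)}$ and $W_n(u)\asymp a\min(u,u_n)$. Splitting the integral $J_n$ at $u_n$, we obtain
$$(\delta/u_n)^2\lesssim\Delta_n^2\lesssim\delta/u_n+(\delta/u_n)^2. \tag{A.1}$$
This proves the first assertion.

In the other two cases, let $\chi(u)=u^{-1/r}$ or $\chi(u)=\log(e/u)$, respectively. Direct summation and (2.1) give
$$W_n(u)\asymp u\min\{a,\chi(u)\},\qquad\chi(u_n)\asymp a.$$
Put
$$I=\int_0^1\frac{2\Psi(u)\psi^*(u)}{u\chi(u)}\,du.$$
Then $J_n\gtrsim I$, and the part of $J_n$ over $[u_n,1]$ is $O(I)$. The part of $nJ_n$ over $[0,u_n]$ is $O(\Psi(u_n)/u_n)$. Since $u\chi(u)$ is increasing,
$$nI\ge\frac{n\Psi(u_n)^2}{u_n\chi(u_n)}\asymp\Big(\frac{\Psi(u_n)}{u_n}\Big)^2.$$
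Therefore $nI\lesssim\Delta_n^2\lesssim nI+\sqrt{nI}$. As $I\le2$, this gives $n^*\asymp1/I$.

It remains to show that $I\asymp\int_0^1(\psi^*)^2/\chi$. The lower bound follows from $\Psi(u)\ge u\psi^*(u)$. For the upper bound, note that there is $\vartheta<1$ with
$$\chi(yu)\lesssim y^{-\vartheta}\chi(u)\qquad\text{for }y,u\in(0,1].$$
Write $\Psi(u)/u=\int_0^1\psi^*(yu)\,dy$. In the norm of $L^2(du/\chi)$, Minkowski's inequality gives
$$\|\Psi(u)/u\|\lesssim\|\psi^*\|\int_0^1y^{-(1+\vartheta)/2}\,dy\lesssim\|\psi^*\|.$$
The Cauchy–Schwarz inequality completes the proof. $\square$

## REFERENCES

BERBEE, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Math. Centre Tracts **112**. Mathematisch Centrum, Amsterdam.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BRADLEY, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* **10** 507–555.

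DEB, N. and MUKHERJEE, D. (2024). Trade-off between dependence and complexity for nonparametric learning: An empirical process approach. arXiv:2401.08978.

DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

DOUKHAN, P., MASSART, P. and RIO, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

DOUKHAN, P., MASSART, P. and RIO, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393–427.

DUCHI, J. C., AGARWAL, A., JOHANSSON, M. and JORDAN, M. I. (2012). Ergodic mirror descent. *SIAM J. Optim.* **22** 1549–1578.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

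GOLDENSHLUGER, A. and NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

JUDITSKY, A. and NEMIROVSKI, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

LE CAM, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

LERASLE, M. and OLIVEIRA, R. I. (2011). Robust empirical mean estimators. arXiv:1112.3914.

NAGARAJ, D., WU, X., BRESLER, G., JAIN, P. and NETRAPALLI, P. (2020). Least squares regression with Markovian data: Fundamental limits and algorithms. *Adv. Neural Inf. Process. Syst.* **33**.

RIO, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **29** 587–597.

RIO, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, Berlin.

SAWYER, E. (1990). Boundedness of classical operators on classical Lorentz spaces. *Studia Math.* **96** 145–158.

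VIENNET, G. (1997). Inequalities for absolutely regular sequences: Application to density estimation. *Probab. Theory Related Fields* **107** 467–492.

YANG, Y. and BARRON, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* **27** 1564–1599.

YU, B. (1993). Density estimation in the $L^\infty$ norm for dependent data with applications to the Gibbs sampler. *Ann. Statist.* **21** 711–735.

YU, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.

YU, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam* 423–435. Springer, New York.
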